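\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}

\begin{document}

\begin{center}
{\large\bf Exactly what's in a ball:\\ Divergences that match a moment condition}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
A divergence ball is easy to interpret if finite divergence means the same as a finite moment. Kruse, Schneider and Schweizer built $F$-divergences which come close to this goal. We determine when it can be reached exactly. For any atomless reference model and any envelope on the alternative densities, one integral test decides the matter: either an $F$-divergence works, or no divergence with the data-processing property does. For bounded densities on the half line, the boundary case is the lognormal reference model. For eventually decreasing densities, a new explicit $F$-divergence works whenever any $F$-divergence does, and the boundary moves to reference densities of order $x^{-c\log\log x}$. Finally, $F$-divergence balls give the best possible worst-case bounds for sets of models defined by moment and density constraints.
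\end{quote}

\section{Introduction}

A risk assessment which distrusts its own model often reports the largest expected loss over all models within a given divergence from a reference model $\nu$, see \citet{HS} and \citet{BT}. Such a number is informative only if one knows which models have been admitted. Relative entropy admits too many when $\nu$ is lognormal, including some without a mean. Polynomial divergences admit too few, since they exclude all power laws.

\citet{KSS15} proposed to choose an exponent $\theta>1$ first and then to design an $F$-divergence such that
\begin{equation}\label{goal}
D_F(\eta|\nu)<\infty\quad\Longleftrightarrow\quad E_\eta[X^\theta]<\infty .
\end{equation}
For reference densities $f\approx e^{-\Phi}$ between exponential and power law, their generator $F_\Phi(l)$ grows like $l\,\Phi^{-1}(\log l)^\theta$. Their main results, Propositions 4.4 and 4.5, approximate \eqref{goal}. A finite $\theta$-th moment implies finite divergence if the density $g$ of $\eta$ is eventually at most $1$ and $g/f$ is locally bounded. The divergence is infinite if $\liminf x^{t+1}g(x)>0$ for some $t\in(1,\theta)$. As they point out, this leaves open whether the balls contain models without a $\theta$-th moment.

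Later work has extended this programme. \citet{KSS19} show that no single $F$-divergence suits all reference models, and \citet{KSS21} develop a family which is easier to implement. \citet{Jin} tailor divergences to both the reference model and the risk measure, with growth conditions that keep the worst case finite. For a given $F$, finiteness of the worst case is an integrability condition on the convex conjugate \citep{BC,AH}, and worst-case tails are computed in \citet{BAE} and \citet{Deo}. These papers analyze given divergences or provide sufficient conditions. For a particular family such as the Weibull distributions, the missing half of \eqref{goal} can be obtained from Young's inequality. To our knowledge, however, it has not been determined for which reference models \eqref{goal} is attainable at all.

Our first main contribution is a necessary and sufficient condition. It applies to every atomless reference model on a standard Borel space, to arbitrary moment functions, and to an arbitrary envelope on the alternative densities. If the condition holds, we construct an $F$-divergence which satisfies \eqref{goal}. If it fails, we construct two models which no data-processing divergence can tell apart, although only one of them has the required moment.

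Our second main contribution is an explicit classification on the half line. For bounded alternative densities, \eqref{goal} is attainable if and only if $\Phi(Kx)-\Phi(x)\ge\log x$ for some $K$ and all large $x$. This settles the question left open by \citet{KSS15}: their balls contain only models with a $\theta$-th moment precisely under this condition. Weibull and lognormal models satisfy it, while generalized lognormal models with heavier tails do not. For eventually decreasing alternative densities we find two further sharp conditions, one for $F$-divergences and one for general divergences, and give explicit divergences which attain them.

Our third contribution concerns worst-case values. Suppose that a ball must contain all models satisfying given moment and density constraints. Then the infimum of the worst case over $F$-divergence balls equals the infimum over balls of all data-processing divergences. No constant factor is lost.

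Our tools come from the theory of rearrangements \citep{BS}, and two results on function spaces are close in spirit. \citet{Lor} decided by an integral test when a Lorentz space is an Orlicz space; our condition (T2) below is a test of this type. \citet{MPT} characterize the existence of optimal Orlicz spaces and show that a Lorentz endpoint space is the union of the Orlicz spaces inside it. The latter corresponds to a qualitative form of our third result for a single model.

Section \ref{sec2} fixes the setting. Section \ref{sec3} gives the general criterion and Section \ref{sec4} the classification on the half line. Worst-case values are treated in Section \ref{sec5}, and Section \ref{sec6} sums up. The Appendix contains the proofs.

\section{Concepts and Definitions}\label{sec2}

\subsection{The Problem}

The reference model $\nu$ is an atomless probability measure on a standard Borel space $\Omega$, and $E$ stands for $E_\nu$. A \emph{model} is a probability measure $\eta\ll\nu$, with likelihood ratio $L=d\eta/d\nu$. All other probability measures have infinite divergence and play no role. We fix measurable functions $v,w:\Omega\to[0,\infty)$ with
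\[
E[v]<\infty\qquad\text{and}\qquad p(t):=\nu(w>t)>0\quad\text{for all }t>0 .
\]
The function $v$ describes which models are plausible, and $w$ is the loss. For a divergence $D$ and a radius $\kappa>0$, the \emph{worst case} is the supremum of $E_\eta[w]$ over the ball $\{\eta:D(\eta|\nu)\le\kappa\}$. Given a class $\cA$ of models, we look for a divergence with an inclusion property and an exclusion property:
\begin{align}
\eta\in\cA\text{ and }E_\eta[v]<\infty\quad&\Longrightarrow\quad D(\eta|\nu)<\infty,\tag{In}\\
D(\eta|\nu)<\infty\quad&\Longrightarrow\quad E_\eta[w]<\infty.\tag{Ex}
\end{align}
If both hold with $v=w$, we call $D$ \emph{exact on} $\cA$. Property (Ex) is required of all models, however irregular. In (In) some restriction is needed, because local singularities of $L$ can make an $F$-divergence infinite without affecting any tail.

\subsection{Divergence Measures}

A \emph{divergence} is a map $D(\cdot|\nu)$ with values in $[0,\infty]$ and $D(\nu|\nu)=0$. If $D$ is convex and $D(\eta|\nu)<\infty$, then every ball contains $(1-s)\nu+s\eta$ for small $s>0$. Thus a convex divergence which violates (Ex) has a model with infinite expected loss in every ball.

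We call $F:[0,\infty)\to\mathbb R$ \emph{admissible} if it is continuous, strictly convex and continuously differentiable on $(0,\infty)$, with $F(1)=0$ and $F(l)/l\to\infty$. An \emph{$F$-divergence} is $D_F(\eta|\nu)=E[F(L)]$ with $F$ admissible. These are the standing assumptions of \citet{KSS15}.

Two models are \emph{twins} if their likelihood ratios $L$ and $L'$ have the same law under $\nu$. A divergence is \emph{invariant} if it takes equal values at twins. Every divergence which obeys the data-processing inequality is invariant. Indeed, consider the Markov kernel which sends $\omega$ to the conditional law of $\nu$ given that $L'$ equals $L(\omega)$. It preserves $\nu$ and maps the first twin to the second, and the roles can be reversed. R\'enyi divergences are examples; \citet{Bir} use their invariance to design uncertainty sets. Wasserstein distances are not invariant and are outside our scope.

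For integrable $Z\ge0$ and $q\in(0,1]$ put
\[
N(Z,q)=\max_{\nu(A)\le q}E[Z1_A],\qquad R(Z)=\int_0^\infty N(Z,p(t))\,dt .
\]
Thus $N(L,q)$ is the power of the best test of $\nu$ against $\eta$ at level $q$, and $R$ is a Lorentz norm. By Lemma \ref{rearr}, $R(L)$ is the largest expected loss among the twins of $\eta$. If $E[w]<\infty$, then
\[
D^\uparrow(\eta|\nu)=R(L)-E[w]
\]
is a convex invariant divergence which satisfies (Ex).

\subsection{Classes of Distributions}\label{classes}

An \emph{envelope} is a measurable function $H:\Omega\to[1,\infty)$ such that $H_t=H1_{\{v\le t\}}$ is $\nu$-integrable for every $t$. The class $\cA_H$ consists of all models with $L\le MH$ for some constant $M$.

On $\Omega=[0,\infty)$ we write $X(x)=x$, and we denote the densities of $\nu$ and $\eta$ by $f=e^{-\varphi}$ and $g$. We call $\nu$ \emph{regular} if there are $C,x_0\ge1$ and an increasing homeomorphism $\Phi$ of $[0,\infty)$ such that
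\begin{equation}\label{reg}
\Phi(x/C)\le\varphi(x)\le\Phi(Cx)\qquad\text{for }x\ge x_0 .
\end{equation}
We take $x_0$ so large that $\nu([0,x_0])>0$. Only the values of $\Phi$ at large arguments matter. All reference models for which \citet{KSS15} define $F_\Phi$, their class (ii), are regular. So is every model whose density is eventually continuous and strictly decreasing, with $\Phi=\varphi$ at large arguments.

For regular $\nu$ we consider two classes of alternatives. In both, $g/f$ is bounded on compact sets. In $\cB$, the density $g$ is bounded on $(x_0,\infty)$. In $\cM\subset\cB$, it is eventually nonincreasing. Note that $\cB=\cA_H$ for
\begin{equation}\label{HB}
H=1\text{ on }[0,x_0],\qquad H=1/f\text{ on }(x_0,\infty),
\end{equation}
which is an envelope for $v=X^\theta$.

\section{What's in a ball: Arbitrary Reference Models}\label{sec3}

For an envelope $H$ and $K>0$ define
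\[
J(K)=\int_0^\infty N\big(H_t,\,p(Kt)\big)\,dt .
\]
The integrand is the largest mass which the envelope allows on an event that lies in $\{v\le t\}$ and is at most as likely under $\nu$ as $\{w>Kt\}$. An invariant divergence does not notice if this mass is moved to $\{w>Kt\}$. The next proposition shows that this is the only obstacle.

\begin{proposition}\label{general}
Let $H$ be an envelope.
\begin{itemize}
\item[(i)] If $J(K)<\infty$ for some $K$, there are an admissible $F$ and finite constants $c$ and $c_M$, $M\ge1$, such that
\begin{align*}
E_\eta[w]&\le K\big(D_F(\eta|\nu)+c\big)&&\text{for every model }\eta,\\
D_F(\eta|\nu)&\le E_\eta[v]+c_M&&\text{whenever }L\le MH .
\end{align*}
\item[(ii)] If $J(K)=\infty$ for every $K$, there is a model $\eta$ with $L\le H$ and $E_\eta[v]<\infty$ which has a twin $\eta^\uparrow$ with $E_{\eta^\uparrow}[w]=\infty$.
\end{itemize}
Hence the following are equivalent: some invariant divergence satisfies \textnormal{(In)} on $\cA_H$ and \textnormal{(Ex)}; some $F$-divergence does; $J(K)<\infty$ for some $K$.
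\end{proposition}

No density, monotonicity or tail assumption is made on $\nu$. The result therefore covers multivariate and oscillating reference models, and exponential as well as polynomial moments. The generator in (i) is a smoothed version of $\int_0^\infty(l-y(t))_+\,dt$, where $y(t)$ is a slowly growing multiple of the Neyman--Pearson threshold in $N(H_t,p(Kt))$. The representation of generators as mixtures of hinge functions is classical, see \citet{LV}. The point here is the choice of the thresholds.

\section{What's in a ball: Regular Reference Models}\label{sec4}

In this section $\nu$ is regular, $\theta>0$, $E[X^\theta]<\infty$ and $v=w=X^\theta$. The answer depends only on the increments
\[
\Delta_K(x)=\Phi(Kx)-\Phi(x).
\]
We use three tail conditions, each of which is required for some $K>1$:
\begin{align}
&\Delta_K(x)\ge\log x\quad\text{for all large }x,\tag{T1}\\
&\int_1^\infty e^{-\Delta_K(x)}\,\frac{dx}{x}<\infty,\tag{T2}\\
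&\liminf_{x\to\infty}\Delta_K(x)>(\theta+1)\log K.\tag{T3}
\end{align}
Each condition implies the next. The first two do not involve $\theta$.

\subsection{Existence of Exact Divergences}

We write $\asymp$ if the ratio of two functions is eventually bounded away from $0$ and $\infty$.

\begin{proposition}\label{main}\leavevmode
\begin{itemize}
\item[(i)] The following are equivalent: some invariant divergence is exact on $\cB$; some $F$-divergence is exact on $\cB$; \textnormal{(T1)} holds. In that case, $D_F$ is exact on $\cB$ if and only if
\begin{equation}\label{growth}
F(l)\asymp l\,\Phi^{-1}(\log l)^\theta\qquad(l\to\infty).
\end{equation}
\item[(ii)] Some $F$-divergence is exact on $\cM$ if and only if \textnormal{(T2)} holds.
\item[(iii)] Some invariant divergence is exact on $\cM$ if and only if \textnormal{(T3)} holds. In that case, $D^\uparrow$ is exact on $\cM$.
\end{itemize}
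\end{proposition}

The generator $F_\Phi$ of \citet{KSS15} satisfies \eqref{growth} by definition. Their open question thus has the following answer.

\begin{corollary}\label{corKSS}
Let $F$ be admissible and satisfy \eqref{growth}. If \textnormal{(T1)} holds, there is a constant $c$ with $E_\eta[X^\theta]\le c(1+D_F(\eta|\nu))$ for every model $\eta$. If \textnormal{(T1)} fails, every $D_F$-ball contains a model with $E_\eta[X^\theta]=\infty$.
\end{corollary}

\subsection{Construction of a New Divergence}

The growth rate \eqref{growth} charges a price of order $x^\theta$ for the likelihood ratio $1/f(x)$. A decreasing density with a finite $\theta$-th moment is $O(x^{-\theta-1})$. On $\cM$ we can therefore charge this price already for a ratio of about $x^{-\theta-1}/f(x)$. A convenient monotone substitute for this quantity is $1/T(x)$, where
\[
T(x)=\int_x^\infty z^\theta f(z)\,dz .
\]
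The function $T$ is continuous and strictly decreasing on $[x_0,\infty)$. Let $T^{-1}$ be its inverse there. As in \citet{KSS15}, we keep the generator of relative entropy for small ratios.

\begin{definition}
Let $\bar l=\max\{1,1/T(x_0)\}$ and $a=(1+\log\bar l)/T^{-1}(1/\bar l)^\theta$. Define
\[
F_T(l)=\begin{cases}
l\log l&\text{for }l\le\bar l,\\[2pt]
\bar l\log\bar l+a\displaystyle\int_{\bar l}^{l}T^{-1}(1/s)^\theta\,ds&\text{for }l>\bar l.
\end{cases}
\]
\end{definition}

\begin{proposition}\label{newdiv}
The function $F_T$ is admissible. Under \textnormal{(T2)}, $D_{F_T}$ is exact on $\cM$, and there is a constant $c$ with $E_\eta[X^\theta]\le c(1+D_{F_T}(\eta|\nu))$ for every model $\eta$. Under \textnormal{(T1)}, $D_{F_T}$ is exact on $\cB$.
\end{proposition}

On either class, this one divergence is therefore exact whenever any $F$-divergence is. We specify the generator through its derivative, as \citet{KSS21} do for their family. This makes the function $(F_T')^{-1}$, which enters the worst-case densities of \citet{BC}, explicit: it equals $1/T((z/a)^{1/\theta})$ for large $z$.

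\subsection{Discussion}

Table \ref{tab} lists examples, with $\Phi=\varphi$ at large arguments. The generalized lognormal density with parameters $r>1$, $\sigma>0$ and $\mu$ is proportional to $x^{-1}\exp(-|\log x-\mu|^r/(r\sigma^r))$. For it,
\[
\Delta_K(x)\sim\sigma^{-r}(\log K)(\log x)^{r-1},
\]
so (T1) holds exactly for $r\ge2$.\footnote{For $1<r<2$, the function $(\log x)^r/(r\sigma^r)$ used in \citet{KSS15} does not satisfy \eqref{reg}. It differs from $\varphi$ by about $\log x$, whereas a dilation changes it by $O((\log x)^{r-1})$. These models do belong to class (ii) with $\Phi=\varphi$.} If $\varphi(x)=\log x\,(\log\log x)^\beta$ up to a constant, then $\Delta_K(x)\sim(\log K)(\log\log x)^\beta$, so (T2) holds exactly for $\beta\ge1$. For $0<\beta<1$ we obtain class (ii) models for which no $F$-divergence is exact, even on $\cM$. For these models, and for Pareto models, exactness on $\cM$ is restored by $D^\uparrow$.

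\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Reference model&(T1)&(T2)&(T3)\\\hline
Gaussian, exponential, Weibull&yes&yes&yes\\
Generalized lognormal, $r\ge2$&yes&yes&yes\\
Generalized lognormal, $1<r<2$&no&yes&yes\\
$f(x)\propto x^{-(\log\log x)^\beta}$, $\beta\ge1$&no&yes&yes\\
$f(x)\propto x^{-(\log\log x)^\beta}$, $0<\beta<1$&no&no&yes\\
Pareto with tail index $\alpha>\theta$&no&no&yes\\\hline
\end{tabular}
\end{center}
\caption{Existence of an exact invariant divergence on $\cB$ (T1), an exact $F$-divergence on $\cM$ (T2), and an exact invariant divergence on $\cM$ (T3).}\label{tab}
\end{table}

\section{Application to worst-case analysis}\label{sec5}

We return to an arbitrary atomless $\nu$ and ask how small the worst case can be made if the ball has to contain a prescribed set of models
\[
\cS=\big\{\eta:\ E[h_i(\cdot,L)]\le m_i\text{ for }i=1,\dots,j\big\}.
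\]
Here the $h_i:\Omega\times[0,\infty)\to[0,\infty]$ are measurable and the $m_i$ are finite. The choice $h(\omega,l)=v(\omega)l$ gives a moment bound, and the value $\infty$ encodes pointwise bounds such as $L\le H$. Convexity is not required.

\begin{proposition}\label{optimal}
Let $\cS$ be nonempty and $W=\sup_{\eta\in\cS}R(L)$. Every ball of an invariant divergence which contains $\cS$ has worst case at least $W$. If $W<\infty$ and $\varepsilon>0$, there is an $F$-divergence ball which contains $\cS$ and has worst case at most $W+\varepsilon$.
\end{proposition}

The proof pastes models from $\cS$ together along a partition of $\Omega$. Monotone densities cannot be pasted in this way, which is consistent with the gap between (T2) and (T3).

Next we determine which losses have a finite worst case under $F_\Phi$. Proposition 5.1 of \citet{KSS15} gives a sufficient condition for $w=X$. The following condition is necessary as well, and no other convex invariant divergence which admits the same alternatives does better.

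\begin{proposition}\label{finite}
Let $\nu$ be regular, let $v=X^\theta$ with $E[v]<\infty$, and let $F$ be admissible with \eqref{growth}. For any $\kappa>0$, the worst case of $w$ under $D_F$ is finite if and only if
\begin{equation}\label{star}
\int_1^\infty x^{\theta-1}e^{\Phi(x)}\,\nu(w>Kx^\theta)\,dx<\infty\qquad\text{for some }K>0 .
\end{equation}
If \eqref{star} fails, the worst case is infinite for every convex invariant divergence which satisfies \textnormal{(In)} on $\cB$.
\end{proposition}

This quantifies what is lost when (T1) fails.

\begin{corollary}\label{examples}
Let $\theta>1$.
\begin{itemize}
\item[(i)] Let $f(x)=\alpha x^{-\alpha-1}$ on $[1,\infty)$ with $\alpha>\theta$, and let $w=X^s$ with $s>0$. Then \eqref{star} holds if and only if $s<\alpha\theta/(\alpha+\theta+1)$.
\item[(ii)] Let $\nu$ be generalized lognormal with $1<r<2$, and let $w(x)=x^\theta\exp(-\lambda(\log_+x)^{2-r})$ with $\lambda>0$. Then \eqref{star} holds for $\lambda>\theta(\theta+1)\sigma^r$ and fails for $\lambda<\theta(\theta+1)\sigma^r$.
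\end{itemize}
\end{corollary}

In (i), the polynomial divergence of order $1+\theta/(\alpha+1)$ satisfies \eqref{growth}. Around a Pareto model, a convex invariant divergence can thus admit all members of $\cB$ with a $\theta$-th moment and keep the worst-case mean finite exactly when $(\alpha-1)(\theta-1)>2$.

\section{Conclusion}\label{sec6}

Whether a divergence ball can express a moment condition depends on the reference model and on how irregular the admitted alternatives may be. Under an envelope, one integral test answers the question, and $F$-divergences do as well as any invariant divergence. On the half line, three conditions on $\Phi(Kx)-\Phi(x)$ give the full answer for bounded and for eventually decreasing alternatives. For the latter class our results assume a regular reference model. It remains open to remove this assumption and to treat other shape constraints.

\appendix
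\section{Proofs}

\subsection{Proofs of Section \ref{sec3}}

For measurable $Z\ge0$ let $Z^*(q)=\inf\{y\ge0:\nu(Z>y)\le q\}$. We use two classical facts about atomless probability spaces, see \citet[Chapter 2]{BS} and, for the minimum, also \citet{RU}. First, for integrable $Z$ the maximum defining $N$ is attained, and
\begin{equation}\label{NP}
N(Z,q)=\int_0^qZ^*(u)\,du=\min_{y\ge0}\big\{E[(Z-y)_+]+qy\big\},
\end{equation}
with minimizer $y=Z^*(q)$. Second, by Ryff's theorem there is a random variable $U$, uniform on $(0,1)$ under $\nu$, with $w=w^*(U)$ almost surely. For a likelihood ratio $L$, \eqref{NP} gives $N(L,q)\ge q$ and $qL^*(q)\le1$. In particular, $R(L)\ge E[w]$.

\begin{lemma}\label{rearr}
Every model $\eta$ has a twin $\eta^\uparrow$ with $E_\eta[w]\le E_{\eta^\uparrow}[w]=R(L)$.
\end{lemma}

\begin{proof}
We have $E_\eta[w]=\int_0^\infty\eta(w>t)\,dt\le R(L)$. Let $\eta^\uparrow$ have likelihood ratio $L^*(U)$. Since $\{w>t\}=\{U<p(t)\}$ almost surely, \eqref{NP} gives $\eta^\uparrow(w>t)=N(L,p(t))$.
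\end{proof}

For measurable $y:(0,\infty)\to[0,\infty)$ put
\[
G_y(l)=\int_0^\infty(l-y(t))_+\,dt,\qquad B_y=\int_0^\infty y(t)p(t)\,dt .
\]
Integrating $\eta(w>t)\le E[(L-y(t))_+]+y(t)p(t)$ over $t$ yields a form of Young's inequality,
\begin{equation}\label{young}
E_\eta[w]\le E[G_y(L)]+B_y .
\end{equation}
We also use that an integrable function on $(0,\infty)$ remains integrable after multiplication by a suitable continuous nondecreasing function $b\ge1$ with $b(t)\to\infty$.

\begin{lemma}\label{smooth}
Let $E[w]<\infty$, $B_y<\infty$ and $\varepsilon>0$. There are an admissible $F$ and $d\in\mathbb R$ such that, for every model $\eta$,
\[
E_\eta[w]-B_y-\varepsilon\le D_F(\eta|\nu)+d\le E[G_y(L)]+\varepsilon .
\]
\end{lemma}

\begin{proof}
Since $\int p=E[w]<\infty$, there is a continuous nondecreasing $b>0$ with $b(t)\to\infty$ and $\int bp\le\varepsilon/2$. Put
\[
\tilde F(l)=\int_1^2G_{y+sb}(l)\,ds+\varepsilon e^{-l}.
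\]
The first term vanishes at $0$ and is the primitive of
\[
l\mapsto\int_0^\infty\operatorname{Leb}\{s\in[1,2]:y(t)+sb(t)<l\}\,dt .
\]
The integrand is continuous and nondecreasing in $l$, vanishes when $b(t)\ge l$, and increases to $1$ as $l\to\infty$. So this derivative is finite, continuous, nondecreasing and unbounded. Hence $F=\tilde F-d$ with $d=\tilde F(1)$ is admissible. The upper bound follows from $\tilde F\le G_y+\varepsilon$. For the lower bound, apply \eqref{young} to $y+sb$, use $B_{y+sb}\le B_y+\varepsilon$, and average over $s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{general}]
(i) Replacing $w$ by $w/K$, we may assume $K=1$. The function $y_0(t)=H_t^*(p(t))$ is finite and nondecreasing. By \eqref{NP},
\[
J(1)=\int_0^\infty\Big(E[(H_t-y_0(t))_+]+y_0(t)p(t)\Big)dt<\infty .
\]
For large $t$ we have $\nu(v\le t)>p(t)$ and hence $y_0(t)\ge1$. Thus $E[w]<\infty$. Choose a nondecreasing $b\ge1$ with $b(t)\to\infty$ such that $y=by_0$ satisfies $B_y<\infty$. Let $F$ be given by Lemma \ref{smooth} with $\varepsilon=1$. The lower bound in the lemma is the first claim.

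Now let $L\le MH$, and choose $t_M$ with $b(t_M)\ge M$. For $t\ge t_M$,
\[
(L-y(t))_+\le L1_{\{v>t\}}+M(H_t-y_0(t))_+ .
\]
For $t<t_M$ we use $E[(L-y(t))_+]\le1$. Integration gives $E[G_y(L)]\le t_M+E_\eta[v]+MJ(1)$, and the second claim follows.

(ii) For $n,k\ge1$ let $\gamma_{n,k}=N(H_{2^n},p(2^{n+k}))<\infty$. The integrand of $J(2^{k+1})$ is bounded on $(0,1]$ and is at most $\gamma_{n,k}$ on $[2^{n-1},2^n]$. Hence $\sum_n2^n\gamma_{n,k}=\infty$ for every $k$. We can therefore choose successive finite blocks $\Lambda_1<\Lambda_2<\cdots$ of positive integers and numbers $c_n\in[0,1]$ with
\[
\sum_{n\in\Lambda_k}c_n2^n\gamma_{n,k}=2^{-k}.
\]
For $n\in\Lambda_k$ choose $A_n\subset\{v\le2^n\}$ with $\nu(A_n)\le p(2^{n+k})$ and $E[H1_{A_n}]=\gamma_{n,k}$. The function $Z=\sup_nc_nH1_{A_n}$ satisfies $Z\le H$ and $E[Z\max\{v,1\}]\le\sum_k2^{-k}=1$. By continuity there is $a_0\in[0,1]$ such that $L=\max\{Z,a_0\}$ has mean $1$. The resulting model satisfies $L\le H$ and $E_\eta[v]\le1+E[v]$.

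For $n\in\Lambda_k$ and $t\in(2^{n+k-1},2^{n+k}]$ we have $N(L,p(t))\ge E[L1_{A_n}]\ge c_n\gamma_{n,k}$. These intervals are disjoint, so
\[
R(L)\ge\sum_k\sum_{n\in\Lambda_k}2^{n+k-1}c_n\gamma_{n,k}=\sum_k\tfrac12=\infty .
\]
Lemma \ref{rearr} provides the twin. An invariant divergence with (In) is finite at this twin and so violates (Ex). This gives the final equivalence.
\end{proof}

\subsection{Proofs of Section \ref{sec4}}

We begin with four observations. First, put $f_0=e^{-\Phi}$ and $T_0(x)=\int_x^\infty z^\theta f_0(z)\,dz$. For $x\ge x_0$, \eqref{reg} gives
\begin{equation}\label{sandwich}
\begin{gathered}
f_0(Cx)\le f(x)\le f_0(x/C),\\
C^{-\theta-1}T_0(Cx)\le T(x)\le C^{\theta+1}T_0(x/C).
\end{gathered}
\end{equation}

Second, let $u_z=1_{(x_0,z]}/f$ for $z\ge x_0$. Then $E[u_z1_A]$ is the Lebesgue measure of $A\cap(x_0,z]$. Since $f\ge f_0(Cz)$ on $(x_0,z]$ and $f\le f_0(z)$ on $(Cz,2Cz]$,
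\begin{equation}\label{uz}
N(u_z,q)\le\min\Big\{z,\frac q{f_0(Cz)}\Big\},\qquad N(u_{2Cz},q)\ge\min\Big\{z,\frac q{f_0(z)}\Big\}.
\end{equation}

Third, for admissible $F$ let $\psi(l)=0$ for $l\le1$ and $\psi(l)=(F(l)-F'(1)(l-1))/l$ for $l>1$. The function $l\psi(l)$ is convex and vanishes at $0$, so $\psi$ is nondecreasing. Moreover,
\begin{equation}\label{psi}
E_\eta[\psi(L)]\le D_F(\eta|\nu)\le E_\eta[\psi(L)]+F(0)+F'(1).
\end{equation}
Condition \eqref{growth} says that $\psi(1/f_0(x))\asymp x^\theta$.

Fourth, a bounded function $g\ge0$ on $(x_0,\infty)$ with integral at most $1$ becomes the density of a model in $\cB$ if we add a multiple of $f$ on $[0,x_0]$. The model lies in $\cM$ if $g$ is nonincreasing. We specify models in this way below.

\begin{lemma}\label{tails}\leavevmode
\begin{itemize}
\item[(a)] If $\beta\ge0$ and $\int_1^\infty x^{\beta-1}e^{-\Delta_K(x)}dx<\infty$, then $x^\beta e^{-\Delta_{2K}(x)}\to0$.
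\item[(b)] \textnormal{(T1)} implies \textnormal{(T2)}, and \textnormal{(T2)} implies \textnormal{(T3)}.
\item[(c)] \textnormal{(T3)} implies $T_0(x)=O(x^{\theta+1}f_0(x))$. Conversely, if $T_0(K_1x)=O(x^{\theta+1}f_0(x))$ for some $K_1\ge1$, then \textnormal{(T3)} holds.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The integral over $[x,2x]$ tends to $0$, and $\Delta_K(z)\le\Delta_{2K}(x)$ for $z$ in this interval.

(b) The first implication is immediate. The second follows from (a) with $\beta=0$.

(c) Under (T3) there is $\gamma<1$ with $K^{\theta+1}f_0(Kx)\le\gamma f_0(x)$ for large $x$. The interval $[K^nx,K^{n+1}x]$ then contributes at most $K^{\theta+1}\gamma^nx^{\theta+1}f_0(x)$ to $T_0(x)$, and we sum over $n\ge0$.

For the converse, suppose that $T_0(K_1x)\le cx^{\theta+1}f_0(x)$ for large $x$. Monotonicity of $f_0$ gives
\[
T_0(x/2)\ge T_0(x)+(x/2)^{\theta+1}f_0(x)\ge(1+\delta)T_0(K_1x),\qquad\delta=2^{-\theta-1}/c .
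\]
So multiplying a large argument by $2K_1$ reduces $T_0$ by a factor of at least $1+\delta$. For $K=(2K_1)^{n+1}$ and large $x$ we obtain
\[
(Kx/2)^{\theta+1}f_0(Kx)\le T_0(Kx/2)\le\frac{T_0(K_1x)}{(1+\delta)^n}\le\frac{c\,x^{\theta+1}f_0(x)}{(1+\delta)^n}.
\]
For large $n$ this is (T3).
\end{proof}

In the next lemma $w$ is arbitrary, $v=X^\theta$, and $H$ is given by \eqref{HB}.

\begin{lemma}\label{reduce}\leavevmode
\begin{itemize}
\item[(a)] If \eqref{star} fails, there is a model with $L\le H$ and $E_\eta[X^\theta]<\infty$ which has a twin with $E_{\eta^\uparrow}[w]=\infty$.
\item[(b)] If $F$ satisfies \eqref{growth}, then $D_F$ satisfies \textnormal{(In)} on $\{\eta:L\le H\}$. Under \textnormal{(T3)} it satisfies \textnormal{(In)} on $\cB$.
\item[(c)] If $F$ satisfies \eqref{growth} and \eqref{star} holds, there is $c$ such that $E_\eta[w]\le c(1+D_F(\eta|\nu))$ for every model $\eta$.
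\item[(d)] For $w=X^\theta$, condition \eqref{star} is equivalent to \textnormal{(T1)}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Proposition \ref{general}(ii), it suffices to show that $J(K)<\infty$ implies \eqref{star}. Substitute $t=(2Cx)^\theta$ and use $H_t\ge u_{2Cx}$ and \eqref{uz}. With $K_1=K(2C)^\theta$ this gives
\[
\int_{x_0}^\infty x^{\theta-1}\min\big\{x,\ p(K_1x^\theta)/f_0(x)\big\}\,dx<\infty .
\]
At each point of $[x,2x]$ the minimum is at least $m(x)=\min\{x,\,p(2^\theta K_1x^\theta)/f_0(x)\}$. Hence $x^\theta m(x)\to0$, and $x^{\theta-1}m(x)$ is integrable at infinity. By the first property, $m(x)$ equals its second entry for large $x$. The second property is then \eqref{star}.

(b) If $L\le H$, then $L(x)\le1/f_0(Cx)$, so $\psi(L(x))=O(1+x^\theta)$ and \eqref{psi} applies. Under (T3), for each $M$ there is $n$ with $M/f_0(Cx)\le1/f_0(K^nCx)$ for large $x$. The same argument then covers $L\le MH$.

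(c) Take $y(t)=1/f_0(t^{1/\theta})$. By \eqref{star}, $\int y(t)p(Kt)\,dt<\infty$. By \eqref{growth},
\[
G_y(l)\le l\,\Phi^{-1}(\log_+l)^\theta\le c'(1+l\psi(l))
\]
for a constant $c'$. Apply \eqref{young} to $w/K$ and use \eqref{psi}.

(d) Suppose that \eqref{star} holds with constant $k^\theta$, where we may take $k\ge1$. For large $x$ we have $\nu(X>kx)\ge kxf_0(2Ckx)$. Thus $\int_1^\infty x^\theta e^{-\Delta_{2Ck}(x)}dx<\infty$, and Lemma \ref{tails}(a) gives (T1). Conversely, iterating (T1) gives $\Delta_{K^n}(x)\ge n\log x$ for large $x$. By \eqref{sandwich} and Lemma \ref{tails},
\[
\nu(X>CK^nx)\le T(CK^nx)=O\big(x^{\theta+1}f_0(K^nx)\big)=O\big(x^{\theta+1-n}f_0(x)\big).
\]
For $n>2\theta+1$ this yields \eqref{star}.
\end{proof}

We prove Proposition \ref{newdiv} next, since it supplies the $F$-divergences in Proposition \ref{main}.

\begin{proof}[Proof of Proposition \ref{newdiv}]
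By the choice of $a$, the derivative $F_T'$ is continuous. It is strictly increasing and unbounded, and $F_T(1)=0$. So $F_T$ is admissible. For $l\ge1$, convexity gives $\psi(l)\le F_T'(l)$ and $\psi(2l)\ge F_T'(l)/2-1$. Since $F_T'(1/T(x))=ax^\theta$ for large $x$,
\begin{equation}\label{psiT}
\psi(1/T(x))\le ax^\theta,\qquad\psi(2/T(x))\ge ax^\theta/3\qquad\text{for large }x .
\end{equation}

Assume (T2). Put $\varepsilon=1/(2C^2K)$ and $\bar L(x)=2/T(\varepsilon x)$. Distinguishing the cases $L\ge\bar L$ and $L<\bar L$, we get from \eqref{psiT} that
\[
x^\theta L(x)\le\frac3{a\varepsilon^\theta}L(x)\psi(L(x))+x^\theta\bar L(x)
\]
for all $x$ beyond a threshold which does not depend on $\eta$. For large $x$, the interval $[\varepsilon x,2\varepsilon x]$ contributes at least $(\varepsilon x)^{\theta+1}f_0(x/(CK))$ to $T(\varepsilon x)$. Therefore
\[
x^\theta\bar L(x)f(x)\le2\varepsilon^{-\theta-1}x^{-1}e^{-\Delta_K(x/(CK))},
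\]
which is integrable at infinity. With \eqref{psi}, this proves the moment bound and hence (Ex).

For (In), let $k>1$. By \eqref{sandwich} and Lemma \ref{tails},
\begin{equation}\label{LT}
L(x)\,T(kC^2x)=O\big(x^{\theta+1}g(x)\,e^{-\Delta_k(Cx)}\big).
\end{equation}
If $\eta\in\cM$ has a finite $\theta$-th moment, then $x^{\theta+1}g(x)$ is eventually bounded. For $k=2K$, the right side of \eqref{LT} then tends to $0$ by Lemma \ref{tails}(a). If $\eta\in\cB$ and (T1) holds, it tends to $0$ for $k=K^n$ with $n>\theta+1$. In both cases $L(x)\le1/T(kC^2x)$ for large $x$. Thus $\psi(L(x))=O(1+x^\theta)$ by \eqref{psiT}, and (In) follows from \eqref{psi}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
(i) If (T1) fails, Lemma \ref{reduce}(a) and (d) show that no invariant divergence is exact on $\cB$. If (T1) holds, $D_{F_T}$ is exact on $\cB$. By Lemma \ref{reduce}(b)--(d), so is every $D_F$ with \eqref{growth}.

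Now suppose that \eqref{growth} fails. Then there is a sequence $z_j\to\infty$, which we may take as large and as sparse as we like, with one of two properties. The first is $\psi(1/f_0(z_j))\ge2^jz_j^\theta$ for all $j$. In this case let $g$ be the indicator of the union of the intervals $(Cz_j,Cz_j+2^{-j}z_j^{-\theta}]$. The $\theta$-th moment is finite. On the $j$-th interval $L\ge1/f_0(z_j)$, so each interval contributes at least $1$ to $E_\eta[\psi(L)]$. Hence (In) fails.

The second property is $\psi(1/f_0(z_j))\le2^{-j}z_j^\theta$ for all $j$. In this case use the intervals $(z_j/C-z_j^{-\theta},z_j/C]$, on which $L\le1/f_0(z_j)$. The $j$-th interval contributes at most $2^{-j}$ to $E_\eta[\psi(L)]$ and at least $(2C)^{-\theta}$ to the moment. Hence (Ex) fails.

(ii) Sufficiency is part of Proposition \ref{newdiv}. Let $D_F$ be exact on $\cM$. We first claim that there are $\delta\in(0,1)$ and $c$ with
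\begin{equation}\label{step1}
\psi\big(\delta x^{-\theta-1}/f_0(x)\big)\le cx^\theta\qquad\text{for all large }x .
\end{equation}
Otherwise there are $z_j\ge\max\{x_0,(2C)^{1/\theta}\}$ with $\psi(2^{-j}z_j^{-\theta-1}/f_0(z_j))\ge2^jz_j^\theta$. Then
\[
g=\sum_{j\ge1}2^{-j}z_j^{-\theta-1}1_{(x_0,2Cz_j]}
\]
defines a model in $\cM$ with a finite $\theta$-th moment. On $(Cz_j,2Cz_j]$ we have $\psi(L)\ge2^jz_j^\theta$. So each summand contributes at least $1$ to $\int g\,\psi(L)\,dx$. This contradicts (In) and proves \eqref{step1}.

Suppose that (T2) fails, and put $\rho_{n,k}=f_0(C2^n)/f_0(2^{n-k})\le1$. For $K=2^{k+1}C$ and $x\in[2^{n-k-1},2^{n-k}]$ we have $e^{-\Delta_K(x)}\le\rho_{n,k}$. Hence $\sum_n\rho_{n,k}=\infty$ for every $k\ge1$. Choose successive finite blocks $\Lambda_1<\Lambda_2<\cdots$ and numbers $a_n\in[0,\rho_{n,k}]$, $n\in\Lambda_k$, with $\sum_{n\in\Lambda_k}a_n=1$. Start so late that $\sum_{n\ge\min\Lambda_1}2^{-n\theta}\le1$ and that all points $2^{n-k}$, $n\in\Lambda_k$, exceed $x_0$ and lie in the range of \eqref{step1}. Put
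\[
g_n=\delta a_n2^{-n(\theta+1)}1_{(x_0,2^n]},\qquad g=\max_ng_n .
\]
This defines a model in $\cM$. The interval $(2^{n-1},2^n]$ contributes at least $2^{-\theta-1}\delta a_n$ to its $\theta$-th moment, which is therefore infinite.

For $n\in\Lambda_k$, the bound $f\ge f_0(C2^n)$ on $(x_0,2^n]$ gives
\[
g_n/f\le\delta(2^{n-k})^{-\theta-1}/f_0(2^{n-k}).
\]
So $\psi(g_n/f)\le c2^{(n-k)\theta}$ by \eqref{step1}, and
\[
\int_{x_0}^\infty g\,\psi(g/f)\,dx\le\sum_n\int_{x_0}^\infty g_n\,\psi(g_n/f)\,dx\le c\sum_k2^{-k\theta}<\infty .
\]
This contradicts (Ex).

(iii) Assume (T3). We have $\int_{x^\theta}^\infty p(t)\,dt=E[(X^\theta-x^\theta)_+]\le T(x)$. Split the integral defining $R(u_z)$ at $t=(C^2z)^\theta$. By \eqref{uz}, \eqref{sandwich} and Lemma \ref{tails}(c),
\[
R(u_z)\le z(C^2z)^\theta+\frac{T(C^2z)}{f_0(Cz)}=O(z^{\theta+1}).
\]
Let $\eta\in\cM$ have a finite $\theta$-th moment. For suitable $M$ and $m$,
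\[
L\le M+\sum_{n\ge m}g(2^n)u_{2^{n+1}}\qquad\text{and}\qquad\sum_{n\ge m}g(2^n)2^{n(\theta+1)}<\infty .
\]
The functional $R$ is monotone, positively homogeneous and countably subadditive, and $R(1)=E[X^\theta]$. Hence $R(L)<\infty$, and $D^\uparrow$ is exact on $\cM$.

Conversely, let some invariant divergence be exact on $\cM$. By Lemma \ref{rearr}, $R(L)<\infty$ for every $\eta\in\cM$ with a finite $\theta$-th moment. This forces $R(u_z)/z^{\theta+1}$ to be bounded on $[x_0,\infty)$. Indeed, if $R(u_{z_j})\ge4^jz_j^{\theta+1}$ for all $j\ge1$, then $g=\sum_j2^{-j}z_j^{-\theta-1}1_{(x_0,z_j]}$ defines such a model with $R(L)\ge2^j$ for all $j$. By \eqref{uz}, there is thus $c\ge1$ with
\[
\int_0^\infty\min\{z,\ p(t)/f_0(z)\}\,dt\le cz^{\theta+1}\qquad\text{for }z\ge x_0 .
\]
The integrand is nonincreasing. For $t\ge2cz^\theta$ it is therefore at most $z/2$ and equals $p(t)/f_0(z)$. Consequently,
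\[
\tfrac12T\big((4c)^{1/\theta}z\big)\le E[(X^\theta-2cz^\theta)_+]\le cz^{\theta+1}f_0(z).
\]
Now \eqref{sandwich} and Lemma \ref{tails}(c) give (T3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{corKSS}]
Under (T1), apply Lemma \ref{reduce}(c) and (d). Otherwise, parts (a), (b) and (d) give a model $\eta^\uparrow$ with finite divergence and infinite $\theta$-th moment. Every ball contains a nontrivial mixture of $\eta^\uparrow$ and $\nu$.
\end{proof}

\subsection{Proofs of Section \ref{sec5}}

We use two classical theorems. The first is Lyapunov's theorem in the form of \citet{DWW}. Given finitely many $\nu$-integrable functions and weights $\alpha_1,\dots,\alpha_n\ge0$ with sum $1$, there is a measurable partition $\Omega_1,\dots,\Omega_n$ such that $E[\xi1_{\Omega_k}]=\alpha_kE[\xi]$ for each $k$ and each of these functions $\xi$. The second is the minimax theorem of \citet{Fan}. Let $\mathcal Z$ be a compact convex set in a Hausdorff topological vector space and let $\mathcal P$ be convex. If $\Psi:\mathcal Z\times\mathcal P\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal Z}\sup_{\mathcal P}\Psi=\sup_{\mathcal P}\min_{\mathcal Z}\Psi$.

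\begin{proof}[Proof of Proposition \ref{optimal}]
A ball of an invariant divergence which contains $\cS$ contains all twins of its members. So the lower bound follows from Lemma \ref{rearr}.

Let $W<\infty$. Then $E[w]\le W<\infty$. Let $\mathcal P$ be the convex hull of the functions $s_\eta(y)=E[(L-y)_+]$, $y\ge0$, with $\eta\in\cS$. Its elements are $1$-Lipschitz with values in $[0,1]$. The set $\mathcal Z$ of measurable $z:(0,\infty)\to[0,1]$ is convex and weakly compact in $L^2(e^{-t}dt)$. For $\tau>0$ put
\[
\Psi_\tau(z,s)=\int_0^\tau\Big(s\big(z(t)/p(t)\big)+z(t)\Big)dt .
\]
This function is finite, affine in $s$ and convex in $z$. Since $p(t)\ge p(\tau)>0$, it is norm continuous in $z$, and hence weakly lower semicontinuous.

We claim that $\min_z\Psi_\tau(z,s)\le W$ for each $s=\sum_k\alpha_ks_{\eta_k}\in\mathcal P$. Let $L_k$ be the likelihood ratio of $\eta_k$, and let $Y$ be a finite $\delta$-net of $[0,1/p(\tau)]$. Apply Lyapunov's theorem to all the functions $L_k$, $h_i(\cdot,L_k)$ and $(L_k-y)_+$, $y\in Y$. Then $L=\sum_kL_k1_{\Omega_k}$ defines a model $\eta\in\cS$ with $s_\eta=s$ on $Y$. Thus $|s-s_\eta|\le2\delta$ on $[0,1/p(\tau)]$. The function $z(t)=p(t)L^*(p(t))$ lies in $\mathcal Z$, and \eqref{NP} gives
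\[
\Psi_\tau(z,s)\le\int_0^\tau N(L,p(t))\,dt+2\delta\tau\le W+2\delta\tau .
\]
Letting $\delta\to0$ proves the claim.

By the minimax theorem, the sets $\{z\in\mathcal Z:\sup_s\Psi_\tau(z,s)\le W\}$ are nonempty. They are weakly closed and decrease in $\tau$, so they have a common point $z$. For $y=z/p$, letting $\tau\to\infty$ gives
\[
E[G_y(L)]+B_y\le W\qquad\text{for all }\eta\in\cS .
\]
Take $F$ and $d$ from Lemma \ref{smooth} and put $\kappa=W-B_y-d+2\varepsilon$. On $\cS$ we have $0\le D_F\le\kappa-\varepsilon$. So $\kappa>0$, and the ball of radius $\kappa$ contains $\cS$. Each model in this ball satisfies $E_\eta[w]\le\kappa+d+B_y+\varepsilon=W+3\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
If \eqref{star} holds, apply Lemma \ref{reduce}(c). If it fails, take the twins from Lemma \ref{reduce}(a). Every invariant divergence with (In) on $\cB$ is finite at both, and so is $D_F$ by Lemma \ref{reduce}(b). By convexity, each ball contains a mixture of $\nu$ and $\eta^\uparrow$ with infinite expected loss.
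\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
We take $\Phi=\varphi$ at large arguments. In (i), the integrand of \eqref{star} is eventually a constant multiple of $x^{\theta+\alpha-\alpha\theta/s}$, which gives the claim.

In (ii), write $u=\log x$ and $Q(u)=|u-\mu|^r/(r\sigma^r)$. For large $x$, the event $\{w>Kx^\theta\}$ equals $\{\log X>u'\}$, where $u'$ is the large solution of
\[
\theta u'-\lambda(u')^{2-r}=\theta u+\log K .
\]
Hence $u'\sim u$ and $u'-u\sim(\lambda/\theta)u^{2-r}$. The mean value theorem gives $Q(u')-Q(u)\sim\lambda u/(\theta\sigma^r)$. By l'H\^opital's rule, $\nu(\log X>u')\asymp e^{-Q(u')}/Q'(u')$, while $e^{\Phi(x)}\asymp xe^{Q(u)}$. For every $K$, the integrand of \eqref{star} is therefore $x^{\theta-\lambda/(\theta\sigma^r)+o(1)}$. Comparing the exponent with $-1$ gives the claim.
\end{proof}

\end{document}
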